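# A Short Convergence Proof for Federated Learning with Learning Rate Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rate perturbation (LRP) is a defense for federated learning in which each client draws a random learning rate at every local step. Wan *et al.* (ICCV 2023) gave an explicit $O(1/T)$ bound for FedAvg with LRP. It assumes smooth, strongly convex local objectives, stochastic gradients with bounded second moments, and uniformly sampled clients. We prove this bound from first principles in about a page. The proof tracks the mean squared error of a randomly chosen client and rests on two observations: (1) linear corrections that sum to zero give all clients the same minimizer, and (2) client drift and partial participation are two cases of one sampling variance. The same argument removes the heterogeneity term, lowers the constants, and allows any independent learning rate multiplier with mean one and finite variance. It covers every $T\ge2$, that is, every model after the initial one. At $T=1$ the published inequality can fail.

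## 1. Introduction

In federated averaging (FedAvg) [11], clients run stochastic gradient descent (SGD) on their own data, and a server periodically averages some of their models. Wan *et al.* [16] proposed randomizing the local learning rates to make it harder for the server to recover gradients from these models. Their Theorem 1 shows that, for smooth and strongly convex objectives with bounded stochastic gradient moments, FedAvg still converges at rate $O(1/T)$ on heterogeneous data.

**Where earlier proofs spend their effort.** The analysis in [16] adapts that of Li *et al.* [7], which follows the virtual average of all local models. This average moves along gradients evaluated at other points. Its one-step estimate therefore has to relate function values at the local models, at their average, at the global minimizer and at the local minimizers. The estimate is long and leaves a heterogeneity term in the bound. Client drift and client sampling then enter as separate errors.

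This leads us to ask: *Is there a measure of error for which these comparisons are unnecessary?* The mean squared error of the local models is one. By Jensen's inequality, it reduces the one-step estimate to the fact that a gradient step on a single function approaches that function's minimizer.

This paper contributes the following.

- *A shorter proof.* We derive the theorem of [16] from one scalar recursion, with its assumptions, learning rates and constants, for all $T\ge 2$. No convergence result is quoted. Section 5 shows that $T=1$ has to be excluded.
- *A stronger bound from the same argument.* Under the same assumptions, the term $6L\Gamma$ disappears and the constants $32$ and $16$ both become $16/3$. The uniform multiplier can be replaced by any multiplier with mean one and finite variance, with constants depending on that variance.

## 2. Related Work

### 2.1. Convergence of FedAvg

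Stich [15] analyzes local SGD on identically distributed data through the virtual average. Li *et al.* [7] extend this to heterogeneous data and partial participation, and theirs is the closest earlier analysis. We reuse the elementary bound from these papers on how far a client moves in one round. We also reuse the finite-population variance formula [1], which [7] applies to client sampling.

Khaled *et al.* [5] and Karimireddy *et al.* [4] weaken the bounded gradient assumption. Qu *et al.* [14] obtain a bound without $\Gamma$ and with an $O(1/T^2)$ drift term, using a different learning rate schedule. Recently, Dai and Yan [2] analyzed drift-corrected methods through a three-point inequality for function values. These works seek better rates or weaker assumptions, while our aim is a short proof of the bound in [16].

### 2.2. Contractions and Random Learning Rates

Contraction of a gradient step is classical, as is the device of subtracting a linear function to prove such inequalities [13]. Malinovsky *et al.* [9] and Larsson and Michelusi [6] use contractions to study local and decentralized methods. They show convergence to a fixed point of the algorithm and then bound the distance from that point to the optimum. For randomized communication, [9] uses a weighted sum of the error of the average and the spread of the local models. Our error measure is such a sum with equal weights.

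SGD with random learning rates was studied by Musso [12] and Mamalis *et al.* [10]. Solving an SGD recursion by weighted telescoping is also standard [8, 15]. For broader background, see the survey [3].

The individual tools below are therefore known. Our contribution is the way they are combined, which avoids both the function-value comparisons of [7] and the auxiliary fixed point of [6, 9].

## 3. Preliminaries

### 3.1. Federated Averaging (FedAvg)

There are $N\ge2$ clients with objectives $\mathcal L_k:\mathbb R^d\to\mathbb R$ and weights $p_k$ summing to one. The goal is to minimize $\mathcal L=\sum_k p_k\mathcal L_k$. We write $W^*$ for the minimizer and $\mathcal L^*$ for the minimum.

All clients start from a common model $W_1$. They are synchronized at a fixed set of times $\mathcal I=\{1=s_0<s_1<\cdots\}$ with gaps at most $E$. This includes communication every $E$ steps, with any offset. The updates are

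$$
V_{t+1}^k=W_t^k-\eta_t^k\nabla\mathcal L_k(W_t^k,\xi_t^k),\qquad
W_{t+1}^k=\begin{cases}V_{t+1}^k,& t+1\notin\mathcal I,\\[2pt] \frac1K\sum_{l\in S_{t+1}}V_{t+1}^l,& t+1\in\mathcal I,\end{cases}\tag{1}
$$

where $\xi_t^k$ is a mini-batch and $S_{t+1}$ is the set of $K$ selected clients. As in [7], unselected clients are regarded as training too and having their results discarded. This does not affect the global models.

We put $W_t=\frac1N\sum_kW_t^k$. For $t\in\mathcal I$, this is the server's model.

### 3.2. Learning Rate Perturbation

Write $\eta_t^k=\eta_tu_t^k$, where $\eta_t$ is deterministic and the multiplier $u_t^k$ has mean $1$ and variance $\rho<\infty$. LRP takes $u_t^k\sim\mathcal U(0,2)$, so $\rho=1/3$. Ordinary FedAvg has $\rho=0$.

We use the usual sampling conventions. Each multiplier and each set $S_t$ is a fresh independent draw. Given the past, the clients' mini-batches are independent and give unbiased gradients.

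## 4. FedAvg Seen from a Random Client

We first explain the two observations behind the proof. We then state the theorem and compare its proof with the earlier one.

### 4.1. Aligning and Sampling the Clients

The quantity we follow is

$$
e_t=\frac1N\sum_{k=1}^N\mathbb E\|W_t^k-W^*\|^2. \tag{2}
$$

**The minimizers can be aligned.** Take equal weights, and subtract from $\mathcal L_k$ the linear function with gradient $\nabla\mathcal L_k(W^*)$. Every modified objective is minimized at $W^*$, so each modified gradient step contracts toward $W^*$. The subtracted gradients are constant and sum to zero. Hence the average of the clients' steps is unchanged, even when the clients are at different points. The modification is made only in the analysis.

**Drift is a sampling variance.** Choose a client uniformly at random. Between communications, its model is a sample of size $1$ from $V_{t+1}^1,\dots,V_{t+1}^N$. At a communication, its model is the mean of a sample of size $K$. One variance formula covers both cases, through the factor

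$$
c_m=\frac{N-m}{m(N-1)},\qquad m\in\{1,K\}.
$$

### 4.2. Convergence Analysis

The assumptions are those of [16].

**Assumption 1.** *Each $\mathcal L_k$ is $L$-smooth: $\mathcal L_k(V)\le\mathcal L_k(W)+\langle\nabla\mathcal L_k(W),V-W\rangle+\frac L2\|V-W\|^2$ for all $V,W$.*

**Assumption 2.** *Each $\mathcal L_k$ is $\mu$-strongly convex, with $\mu>0$: $\mathcal L_k(V)\ge\mathcal L_k(W)+\langle\nabla\mathcal L_k(W),V-W\rangle+\frac\mu2\|V-W\|^2$ for all $V,W$.*

**Assumption 3.** *$\mathbb E\|\nabla\mathcal L_k(W_t^k,\xi_t^k)-\nabla\mathcal L_k(W_t^k)\|^2\le\sigma_k^2$ for all $k$ and $1\le t<T$.*

**Assumption 4.** *$\mathbb E\|\nabla\mathcal L_k(W_t^k,\xi_t^k)\|^2\le G^2$ for all $k$ and $1\le t<T$.*

**Assumption 5.** *Every weight $p_k$ equals $1/N$, and each $S_t$ is a uniformly random $K$-element subset of the clients.*

Let $\kappa=L/\mu$, $D=\mathbb E\|W_1-W^*\|^2$ and $\Gamma=\mathcal L^*-\sum_kp_k\min\mathcal L_k\ge0$. (The expectation in $D$ is misprinted as $\mathcal L$ in [16].)

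**Theorem 1.** *In the setting of Section 3, suppose Assumptions 1–5 hold. Take any $\gamma\ge\max\{2\kappa,E\}$ and $\eta_t=\frac2{\mu(\gamma+t)}$. Then for $T\ge2$,*

$$
\mathbb E[\mathcal L(W_T)]-\mathcal L^*\le\frac\kappa{\gamma+T}\left(\frac{2A}\mu+\frac{\mu\gamma}2D\right),\tag{3}
$$

*where*

$$
A=\frac1{N^2}\sum_{k=1}^N(\sigma_k^2+\rho G^2)+4(1+\rho)G^2\max\{(E-1)^2,\;c_KE^2\}.
$$

*In particular, for $\eta_t^k\sim\mathcal U(0,2\eta_t)$ and $\gamma=\max\{8\kappa,E\}$, inequality (3) holds with $A$ replaced by $B+C$, where*

$$
B=\sum_{k=1}^Np_k^2\Big(\sigma_k^2+\frac{G^2}3\Big)+6L\Gamma+32(E-1)^2G^2,\qquad C=\frac{N-K}{N-1}\frac{16}KE^2G^2 .
$$

The last assertion is Theorem 1 of [16]. It follows from (3) because $\rho=1/3$ gives $4(1+\rho)=16/3$, while $C=16c_KE^2G^2$, so $A\le B+C$. Taking $\rho=0$ likewise recovers Theorem 3 of [7]. Appendix A contains the complete proof of (3).

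**Unequal weights.** The extension in [7, 16] to arbitrary weights $p_k>0$ follows too. Run (1) on the objectives $Np_k\mathcal L_k$, whose plain average is $\mathcal L$. Put $\nu=N\max_kp_k$ and $\varsigma=N\min_kp_k$, and take any $\sigma^2\ge\sum_kp_k\sigma_k^2$. The new objectives are $\nu L$-smooth and $\varsigma\mu$-strongly convex. Our proof uses Assumptions 3 and 4 only after averaging over $k$, and

$$
\frac1N\sum_k(Np_k)^2\sigma_k^2\le\nu\sigma^2,\qquad \frac1N\sum_k(Np_k)^2G^2\le\nu G^2 .
$$

So Theorem 1 holds with $L,\mu,\sigma_k,G$ replaced throughout by $\nu L,\ \varsigma\mu,\ \sqrt\nu\,\sigma,\ \sqrt\nu\,G$.

### 4.3. Comparison with the Earlier Proof

The shortest earlier route that we know is to absorb $u_t^k$ into the stochastic gradient and repeat the proof of [7]. As stated there, the result has $\gamma+T-1$ in the denominator. Table 1 compares that route with ours.

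Table 1: Structure of the two proofs.

| Part | Route through [7] | Appendix A |
|---|---|---|
| Tracked error | Error of the virtual average | Error of a random client |
| One-step estimate | Splits cross terms by Young's inequality and compares function values at four kinds of points | One gradient step on one function, then Jensen's inequality |
| Heterogeneity | Carried through the estimate as $\Gamma$ | Cancels exactly |
| Drift and participation | Two error terms | One term |
| Gradient noise and movement within a round | Elementary bounds | The same bounds |

## 5. Discussion

**The initial model.** Wan *et al.* give no range for $T$. At $T=1$ no step has been taken, and their inequality can fail. Take $N=K=2$, $E=1$, $\mathcal L_1(w)=\mathcal L_2(w)=w^2/2$, exact gradients and $W_1=1$. The assumptions hold with $L=\mu=G=1$ and $\sigma_k=0$. Then $\gamma=8$, $B=1/6$, $C=0$ and $D=1$, so the claimed bound is $13/27$. The actual gap is $1/2$. With the denominator $\gamma+T-1$ of [7], the case $T=1$ is immediate from smoothness.

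**Counting steps from zero.** We start at $t=1$, as Assumption 4 and the definition of $D$ indicate. The bound of [16] also holds for $T\ge2$ if the clients start together at $t=0$, Assumptions 3 and 4 include that step, and $D$ still refers to the average $W_1$. Only the value of $e_1$ changes in the proof. If $E=1$, then $e_1=D$. If $E\ge2$, then $e_1\le D+\frac43\eta_0^2G^2$, which amounts to adding $4G^2/(3\gamma)$ to $A$. This is at most $B+C-A$.

**Other perturbations.** Wan *et al.* leave distributions other than the uniform one to future work. Theorem 1 covers Gaussian and Laplace multipliers of mean one, although these are unbounded and can be negative. The reason is that the contraction is applied only to the mean step $\eta_t$. Assumptions 3 and 4 must still hold along the resulting iterates. The theorem makes no claim about privacy or nonconvex training.

## 6. Conclusion and Future Work

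For smooth, strongly convex objectives with bounded stochastic gradient moments, the error of a random client satisfies the usual SGD recursion. This gives a short proof of the LRP convergence bound, with smaller constants and no heterogeneity term. It would be useful to know whether an equally short argument gives the $O(1/T^2)$ drift term of [14].

## Appendix

## A. Proof of Theorem 1

We may assume $e_1=D<\infty$. Steps 1–3 show that, for $1\le t<T$,

$$
e_{t+1}\le(1-\mu\eta_t)e_t+\eta_t^2A, \tag{4}
$$

and Step 4 solves this recursion.

**Step 1: the mean step contracts.** The function $f_k(W)=\mathcal L_k(W)-\langle\nabla\mathcal L_k(W^*),W\rangle$ satisfies Assumptions 1 and 2 and is minimized at $W^*$. Since $\gamma\ge2\kappa$, we have $\eta_t\le1/L$. For any $W$ and $g=\nabla f_k(W)$, strong convexity, minimality and smoothness give, in that order,

$$
f_k(W)-\langle g,W-W^*\rangle+\tfrac\mu2\|W-W^*\|^2\le f_k(W^*)\le f_k(W-\eta_tg)\le f_k(W)-\tfrac{\eta_t}2\|g\|^2 .
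$$

Multiplying the outer inequality by $2\eta_t$ and rearranging yields

$$
\|W-\eta_tg-W^*\|^2\le(1-\mu\eta_t)\|W-W^*\|^2 .
$$

Because $\sum_k\nabla\mathcal L_k(W^*)=0$,

$$
M:=\frac1N\sum_k\big(W_t^k-\eta_t\nabla\mathcal L_k(W_t^k)\big)=\frac1N\sum_k\big(W_t^k-\eta_t\nabla f_k(W_t^k)\big).
$$

Jensen's inequality now gives $\mathbb E\|M-W^*\|^2\le(1-\mu\eta_t)e_t$.

**Step 2: add the gradient noise.** Write $g_t^k=\nabla\mathcal L_k(W_t^k,\xi_t^k)$ and $\bar V=\frac1N\sum_kV_{t+1}^k$. Then

$$
\bar V=M-\frac{\eta_t}N\sum_k\varepsilon_k,\qquad \varepsilon_k=\big(g_t^k-\nabla\mathcal L_k(W_t^k)\big)+(u_t^k-1)g_t^k .
$$

The factor $u_t^k-1$ is centered and independent of $(W_t^k,\xi_t^k)$, so $\mathbb E\|\varepsilon_k\|^2\le\sigma_k^2+\rho G^2$. Given the past, $M$ is fixed and the $\varepsilon_k$ are independent and centered. Therefore

$$
\mathbb E\|\bar V-W^*\|^2\le(1-\mu\eta_t)e_t+\frac{\eta_t^2}{N^2}\sum_k(\sigma_k^2+\rho G^2). \tag{5}
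$$

**Step 3: add the sampling variance.** Let $v_1,\dots,v_N$ be vectors with mean $\bar v$ and spread $q=\frac1N\sum_k\|v_k-\bar v\|^2$. If $\hat v$ is the mean of a uniform sample of $m$ of them without replacement, then for every $w$,

$$
\mathbb E\|\hat v-w\|^2=\|\bar v-w\|^2+c_mq. \tag{6}
$$

To see this, list the vectors $v_k-\bar v$ in uniformly random order as $z_1,\dots,z_N$. They sum to zero, so symmetry gives $\mathbb E\langle z_i,z_l\rangle=-q/(N-1)$ for $i\ne l$. Thus $(z_1+\dots+z_m)/m$ is centered with second moment $\frac qm\big(1-\frac{m-1}{N-1}\big)=c_mq$, which proves (6). The case $m=1$ also shows that $q\le\frac1N\sum_k\|v_k-w\|^2$ for every $w$.

Let $s$ be the last time in $\mathcal I$ with $s\le t$, and put $j=t+1-s$. Given the vectors $V_{t+1}^k$, the model of a uniformly random client at time $t+1$ is a sample mean of them, with

$$
m=1,\ j\le E-1\quad\text{if }t+1\notin\mathcal I,\qquad\qquad m=K,\ j\le E\quad\text{if }t+1\in\mathcal I .
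$$

Apply (6) with $w=W^*$, and bound the spread using $w=W_s$:

$$
e_{t+1}\le\mathbb E\|\bar V-W^*\|^2+\frac{c_m}N\sum_k\mathbb E\|V_{t+1}^k-W_s\|^2. \tag{7}
$$

Here $V_{t+1}^k-W_s=-\sum_{i=s}^t\eta_iu_i^kg_i^k$. In this sum $\eta_i\le2\eta_t$, because $t-i<E\le\gamma$. By Cauchy–Schwarz,

$$
\frac1N\sum_k\mathbb E\|V_{t+1}^k-W_s\|^2\le j\sum_{i=s}^t\frac{\eta_i^2}N\sum_k\mathbb E\|u_i^kg_i^k\|^2\le4j^2\eta_t^2(1+\rho)G^2. \tag{8}
$$

Since $c_1=1$, we have $c_mj^2\le\max\{(E-1)^2,c_KE^2\}$. Substituting (5) and (8) into (7) proves (4).

**Step 4: telescope.** Put $n=\gamma+t$, so that $\mu\eta_t=2/n$. Multiplying (4) by $n(n-1)$ gives

$$
n(n-1)\,e_{t+1}\le(n-1)(n-2)\,e_t+4A/\mu^2 .
$$

Summing over $t=1,\dots,T-1$,

$$
(\gamma+T-1)(\gamma+T-2)\,e_T\le(\gamma-1)\,\gamma D+(T-1)\,4A/\mu^2 .
$$

The coefficient on the left is at least $(\gamma+T)(\gamma+T-3)$. Since $T\ge2$ and $\gamma\ge2$, both $\gamma-1$ and $T-1$ are at most $\gamma+T-3$. Hence $e_T\le(\gamma D+4A/\mu^2)/(\gamma+T)$.

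Finally, smoothness of $\mathcal L$ at its minimizer and Jensen's inequality give

$$
\mathbb E[\mathcal L(W_T)]-\mathcal L^*\le\frac L2\,\mathbb E\|W_T-W^*\|^2\le\frac L2\,e_T\le\frac\kappa{\gamma+T}\left(\frac{2A}\mu+\frac{\mu\gamma}2D\right).\qquad\blacksquare
$$
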